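# Identifying Switched Network Topologies from Few Cascades with Unknown Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascades carry information about the hidden network over which they spread, even when that network switches between states. Baingana and Giannakis proved that a switched structural equation model with at most $K$ parents per node is identifiable if its exogenous inputs are all known and have Kruskal rank at least $2K+1$. This paper shows that switching can replace knowledge of the inputs. With $S$ states, inputs of Kruskal rank $r$, and a known part of Kruskal rank $m$, the true model is the unique sparsest one when
$$r\ge K+2,\qquad \max\{m,1\}+(S-1)(r-K-1)\ge K+2 .$$
For $m\ge K+2$ this holds for all graphs. For smaller $m$ it holds under graph conditions that random graphs satisfy. Neither inequality can be relaxed. In particular, $\lceil S(K+1)/(S-1)\rceil$ cascades suffice with no known inputs. For arbitrary graphs and generic inputs, a combinatorial formula gives the number of cascades whose inputs must be known, to within one. The graphs identifiable from $2K+2$ or more cascades with no known inputs are characterized exactly.

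## I. Introduction

News items, purchases and infections spread along links that are rarely observed. What can be recorded is the time at which each node is reached by each cascade. A structural equation model (SEM) explains these times by the influence of neighbors and by an exogenous input, the node's own susceptibility to the cascade. In a *switched* SEM, the links alternate among $S$ states while the susceptibilities stay fixed.

Baingana and Giannakis [1, Prop. 2], extending the static result of [2], proved that such a model is identifiable under three main conditions. Each node has at most $K$ parents, the edge weights are generic, and the input matrix is known and has Kruskal rank at least $2K+1$. Knowing the inputs is a strong requirement: in the web experiments of [1], they had to be replaced by a proxy built from the cascades themselves.

Several lines of work bear on these hypotheses. Asking for recovery of almost every sparse signal, rather than every one, is known to halve the number of measurements [3]. A recent version for analytic models under random sampling is [4, Cor. 2.7], which traces the principle to Sontag. A threshold of $K+2$ for *known* inputs is therefore to be expected, and it is the easy case below. Unknown inputs are treated in [5] through their piecewise stationary second-order statistics. Partially measured nodes are treated in [6] and, for known graphs, in [7]. Comparing the responses of several systems to one unknown input is the basis of blind multichannel identification [8], which was extended to filters on a known graph in [9]. Here both the graphs and the inputs are unknown, no input statistics are used, and the number of cascades does not grow with the network.

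The paper makes three contributions. First, Proposition 1 gives a trade-off among cascades, states and known inputs, with [1, Prop. 2] as a special case. Second, Proposition 2 shows that this trade-off is sharp (Section III). Third, Proposition 3 treats arbitrary graphs (Section IV).

The proofs use two existing formulas, both proved here in the form needed. Lemma 1 is a version of the rank formula for mixed matrices [10], with a proof in the spirit of [11]. Lemma 4(a) rests on the generic intersection formula of [12, Thm. 1.15] and [13, Cor. 5.3]. Matching conditions for sparsest representations appear in [14], [15], and the permutation ambiguity along cycles appears in [16].

*Notation.* Vectors are rows, and $e_i$ is the $i$th unit vector. The matrix $X_W$ consists of the rows of $X$ indexed by $W$, and $\langle X_W\rangle$ is their span. The number of nonzero entries is $\|\cdot\|_0$. The Kruskal rank $\mathrm{kr}(X^\top)$ is the largest $k$ such that any $k$ rows of $X$ are independent. Thus every dependent set of rows has rank at least $\mathrm{kr}(X^\top)$.

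## II. Model and Problem Statement

The infection times of $N$ nodes by $C$ cascades during interval $t$ form an $N\times C$ matrix $Y_t$ obeying
$$Y_t=A^{\sigma(t)}Y_t+B^{\sigma(t)}X+E_t,\qquad \sigma(t)\in\mathcal S:=\{1,\dots,S\}.\tag{1}$$
The pairs $(A^s,B^s)$ are distinct. Each $B^s$ is diagonal and invertible, and each $A^s$ has zero diagonal. Node $j$ is a parent of node $i$ in state $s$ if $a^s_{ij}\ne0$. Directed cycles are allowed. Let $N_i^s$ consist of $i$ and its parents in state $s$, and let $\Gamma_s(W):=\bigcup_{j\in W}N_j^s$.

Without noise, state $s$ produces the matrix $Y^s$ given by
$$F^sY^s=X,\qquad F^s:=(B^s)^{-1}(I-A^s).\tag{2}$$
Row $f_i^s$ of $F^s$ has support $N_i^s$. Every matrix with nonzero diagonal entries comes from exactly one pair $(A,B)$, so it is enough to identify the $F^s$.

Only some columns of $X$ are known, possibly none. They form the matrix $X^\circ$, and $x^\circ$ denotes the corresponding part of a vector $x$. Put
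$$r:=\mathrm{kr}(X^\top),\qquad m:=\mathrm{kr}(X^{\circ\top}),\qquad \bar m:=\max\{m,1\},$$
with $m=0$ if no column is known. For row $x_i$ of $X$, define
$$L_i:=\{x\in\mathbb R^C:\ x^\circ\text{ is a multiple of }x_i^\circ\}.$$

**Problem statement.** An *explanation* of the data is a tuple $(\hat X,\hat F^1,\dots,\hat F^S)$ in which each $\hat F^s$ is invertible with nonzero diagonal entries, $\hat F^sY^s=\hat X$ for all $s$, and $\hat X^\circ=X^\circ$. The model is *identifiable* if every explanation with no more edges in total than the true one satisfies
$$\hat X=DX,\qquad \hat F^s=DF^s\quad\text{for all }s$$
for one diagonal matrix $D$.

The matrix $D$ leaves every $A^s$ unchanged, and $D=I$ when $m\ge1$. Competing explanations need not be generic or obey any degree bound, so $K$ need not be known.

## III. Model Identifiability

The first four assumptions are the setting of [1].

**as1.** There is no noise: $E_t=0$.

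**as2.** Every state is active at least once. For independent activations with positive probabilities, this holds almost surely as $T\to\infty$.

**as3.** Every node has at most $K\ge1$ parents in every state.

**as4.** Given $X$ and $\{B^s\}$, the edge weights have a joint density.

Under (as4), the weights are almost surely algebraically independent over the field generated by $X$ and $\{B^s\}$. In particular, each $F^s$ is invertible. Two further conditions concern the graphs.

**as5.** For every state $s$, every node set $W$ with $|W|\ge2$, and every $j\in W$,
$$S\,|\Gamma_s(W)\setminus N_j^s|\ \ge\ |W|-\bar m+1 .$$

**as6.** Either $m\ge2$, or no directed cycle is common to all $S$ graphs.

**Proposition 1.** *Suppose that (as1)–(as6) hold and that*
$$r\ge K+2,\qquad \bar m+(S-1)(r-K-1)\ge K+2.\tag{3}$$
*Then, with probability one, the model is identifiable, and the data determine $S$ and the switching sequence up to a relabeling of the states.*

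*If $m\ge K+2$, then (as5), (as6) and (3) hold automatically, and the true model is also the only explanation obeying (as3).*

The case $m=r\ge2K+1$ is [1, Prop. 2]. In (3), each additional state is worth $r-K-1$ cascades with known inputs. For $m=0$ and $S\ge2$, the condition reads $r\ge S(K+1)/(S-1)$. With three states, the rank $2K+1$ of [1] is thus already enough to dispense with knowledge of $X$. No genericity is required of $X$ or $B^s$.

The proof uses the following fact. If a matrix $M$ depends smoothly on parameters and has locally constant rank, then for every partial derivative $\partial$,
$$gM=0,\quad M\mu^\top=0\quad\Longrightarrow\quad g\,(\partial M)\,\mu^\top=0.\tag{4}$$
To see this, extend $g$ to a smooth family of left null vectors, differentiate $gM=0$, and multiply by $\mu^\top$. A matrix of rational functions has locally constant rank almost everywhere.

**Lemma 1.** *Let $F=B^{-1}(I-A)$ belong to a graph on $n$ nodes, with $N_j$ and $\Gamma$ defined as above. Fix $B$ and a subspace $\mathcal H\subseteq\mathbb R^n$, and let the edge weights have a density. Put*
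$$\mathcal H(W):=\{h\in\mathcal H:\operatorname{supp}h\subseteq W\},\qquad \mathcal R(Q):=\{h\in\mathcal H:\operatorname{supp}(hF)\subseteq Q\}.$$
*With probability one, every node set $Q$ satisfies*
$$\dim\mathcal R(Q)=\max_W\big\{\dim\mathcal H(W)-|\Gamma(W)\setminus Q|\big\}.\tag{5}$$
*Moreover, for every nonzero $h\in\mathcal H$ there is a set $W\supseteq\operatorname{supp}h$ with*
$$\|hF\|_0>|\Gamma(W)|-\dim\mathcal H(W).\tag{6}$$

**Proof:** A vector of $\mathcal H(W)$ lies in $\mathcal R(Q)$ once it meets $|\Gamma(W)\setminus Q|$ linear conditions. This gives "$\ge$" in (5).

For the converse, choose a fixed matrix $Z$ with left kernel $\mathcal H$, and put $M:=F^{-1}Z$. Then $(hF)M=0$ exactly when $h\in\mathcal H$. Let $\bar Q$ index all rows of $M$ lying in $\langle M_Q\rangle$. Since $M_Q$ and $M_{\bar Q}$ have equal rank,
$$\dim\mathcal R(\bar Q)=\dim\mathcal R(Q)+|\bar Q\setminus Q|.$$

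Take $h\in\mathcal R(\bar Q)$ and $j\in\operatorname{supp}h$. For a parent $k$ of $j$,
$$\partial M/\partial a_{jk}=b_{jj}^{-1}F^{-1}e_j^\top e_kM .$$
Applying (4) to $M_{\bar Q}$ gives $h_j\,e_kM\mu^\top=0$ whenever $M_{\bar Q}\mu^\top=0$. Hence $k\in\bar Q$.

Also $j\in\bar Q$. Otherwise $0=(hF)_j=h_jf_{jj}+\sum_{l\ne j}h_lf_{lj}$, so $j$ is a parent of some $l\in\operatorname{supp}h$, which puts $j$ in $\bar Q$ after all.

With $W:=\{j:N_j\subseteq\bar Q\}$, this shows $\mathcal R(Q)\subseteq\mathcal R(\bar Q)\subseteq\mathcal H(W)$. Since $\Gamma(W)\subseteq\bar Q$,
$$\dim\mathcal R(Q)\le\dim\mathcal H(W)-|\Gamma(W)\setminus Q|.$$
This proves (5). Taking $Q=\operatorname{supp}(hF)$, so that $\dim\mathcal R(Q)\ge1$, gives (6). ∎

**Lemma 2.** *Let (as4) hold and let $r\ge1$. With probability one, $gY^s=cx_j$ implies that $g=cf_j^s$ or $\|g\|_0\ge r$, for all $s$, $j$, $g$ and $c\in\mathbb R$.*

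**Proof:** Put $h:=g(F^s)^{-1}$, so that $hX=cx_j$, and suppose $h\ne ce_j$. Then $h\neq0$. Apply (6) with $\mathcal H=\{h':h'X\in\langle x_j\rangle\}$. The rows of $X_{W\cup\{j\}}$ are dependent, so
$$\dim\mathcal H(W)=|W|-\big(\operatorname{rank}X_{W\cup\{j\}}-1\big)\le|W|-r+1.$$
Since $|\Gamma_s(W)|\ge|W|$, it follows that $\|g\|_0>r-1$. ∎

**Proof of Proposition 1:** If $Y^s=Y^{s'}$, then $f_j^{s'}Y^s=x_j$ for all $j$, and Lemma 2 gives $F^{s'}=F^s$. The states therefore correspond to the distinct observed matrices, which determines $S$ and $\sigma$.

Take an explanation with no more edges than the true one. The matrices $H^s:=\hat F^s(F^s)^{-1}$ are invertible and satisfy $H^sX=\hat X$. For each $s$, choose a permutation $\pi_s$ such that all entries $(i,\pi_s(i))$ of $H^s$ are nonzero.

Fix $i$, and let $g^s$, $h^s$ and $\hat x$ be the $i$th rows of $\hat F^s$, $H^s$ and $\hat X$. Call $i$ *proper* if $h^1=\dots=h^S=ce_j$ for some $c$ and $j$. The main step is to show that
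$$\sum_s\|g^s\|_0\ \ge\ \sum_s|N^s_{\pi_s(i)}|,\quad\text{strictly unless $i$ is proper.}\tag{7}$$

*Case 1: $\hat x=cx_j$ for some $c$ and $j$.* By Lemma 2, each state has either $\|g^s\|_0\ge r>K+1$ or $h^s=ce_j$. In the latter event, $\pi_s(i)=j$ and $\|g^s\|_0=|N_j^s|$. This gives (7).

*Case 2: $\hat x$ is not a multiple of a row of $X$.* Every $h^s$ then has at least two nonzero entries. Apply (6) to the disjoint union of the $S$ graphs, with
$$\mathcal H=\{(u^1,\dots,u^S):\ u^1X=\dots=u^SX\in L_i\}.$$
This yields sets $W_s\supseteq\operatorname{supp}h^s$, whose disjoint union is $W$. With $\rho_s:=\operatorname{rank}X_{W_s}$,
$$\dim\mathcal H(W)=\sum_s(|W_s|-\rho_s)+\dim\Big(L_i\cap\bigcap_s\langle X_{W_s}\rangle\Big).$$

For every $s$,
$$\dim\big(L_i\cap\langle X_{W_s}\rangle\big)\le\rho_s-\bar m+1.$$
This is trivial for $m\le1$. For $m\ge2$, the relation $h^sX^\circ=x_i^\circ$ with $h^s\ne e_i$ shows that the rows of $X^\circ_{W_s\cup\{i\}}$ are dependent and span $\langle X^\circ_{W_s}\rangle$. That space therefore has dimension at least $m$. Membership in $L_i$ confines the known part to a line in it, which imposes at least $m-1$ conditions.

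Averaging these $S$ bounds and inserting them in (6) gives
$$\sum_s\|g^s\|_0>\sum_s\Big[\,|\Gamma_s(W_s)|-|W_s|+\rho_s-\frac{\rho_s-\bar m+1}{S}\Big].$$
If $\rho_s=|W_s|$, the bracket is at least $|N^s_{\pi_s(i)}|$ by (as5), because $\pi_s(i)\in W_s$. Otherwise $\rho_s\ge r$, and the bracket is at least
$$r-\frac{r-\bar m+1}{S}\ \ge\ K+1,$$
where the last inequality is a rearrangement of the second condition in (3). This proves (7).

Now sum (7) over $i$. The two sides become $\sum_s\|\hat F^s\|_0$ and $\sum_s\|F^s\|_0$, so every $i$ is proper. Hence there is one permutation $\pi$ such that row $i$ of $\hat F^s$ equals $c_if^s_{\pi(i)}$ for all $s$.

If $m\ge2$, then $x_i^\circ=c_ix^\circ_{\pi(i)}$ forces $\pi(i)=i$. If $m\le1$, the nonzero diagonal of $\hat F^s$ forces $i\in N^s_{\pi(i)}$ for all $s$. A nontrivial cycle of $\pi$ would then be a directed cycle of every graph, contrary to (as6). So $\pi$ is the identity, and the model is identifiable.

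Finally, let $m\ge K+2$. Conditions (as6) and (3) are immediate, and (as5) follows from $|W|-m+1\le|W\setminus N_j^s|$. Lemma 2, applied to $X^\circ$ one state at a time, gives uniqueness under (as3). ∎

### A. Sharpness of the threshold

The converse holds even for inputs of the largest possible Kruskal rank. It is proved in Appendix A.

**Proposition 2.** *Let (as1)–(as4) hold with $r=C<N$, and let $X^\circ$ have exactly $m$ columns. Suppose that some node has $K$ parents in each state. If (3) fails, then with probability one the model is not identifiable, even among explanations obeying (as3).*

**Corollary 1.** *Fix $K,S\ge2$. In each state, let each node choose $K$ parents uniformly and independently. With probability $1-O(1/N)$, the graphs satisfy (as5) and (as6) for every $m$. For these graphs, in the setting of Proposition 2, condition (3) is necessary and sufficient for identifiability.*

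**Proof:** Any $e$ given edges are all present in a given state with probability at most $(K/(N-1))^e$. The expected number of cycles common to two states is thus at most $\sum_{\ell\ge2}N^\ell(K/(N-1))^{2\ell}=O(N^{-2})$.

By a union bound, with probability $1-O(1/N)$ no set of $v\le2(K+1)^2$ nodes spans more than $v$ edges in any state. The set $\Gamma_s(W)$ spans at least $K|W|$ edges. For $2\le|W|\le2K+2$, it follows that
$$|\Gamma_s(W)\setminus N_j^s|\ge K|W|-K-1\ge|W|/2.$$
For larger $W$, already $|W\setminus N_j^s|\ge|W|/2$. This gives (as5). ∎

Table I lists the least $C$ allowed by (3) for $K=10$. For comparison, [1] requires 21 cascades, all with known inputs, for every $S$.

| Cascades with known inputs | $S=2$ | $S=3$ | $S=5$ | $S=12$ |
|---|---|---|---|---|
| 0 | 22 | 17 | 14 | 12 |
| 2 | 21 | 16 | 14 | 12 |
| 6 | 17 | 14 | 13 | 12 |
| 12 | 12 | 12 | 12 | 12 |

*Table I. Total number of cascades needed when $K=10$.*

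### B. Topology tracking and noise

Once $X$ is identified, a state that first appears later is determined by a single interval. By Lemma 2, it suffices to test $\binom{N-1}{K}$ parent sets per node.

**Remark 1.** Suppose that the states are i.i.d. with positive probabilities, and that the $E_t$ are i.i.d. zero-mean Gaussian with unknown nonsingular covariance, independent of the states. Then $Y_t$ follows a finite Gaussian mixture with means $Y^1,\dots,Y^S$. Such a mixture determines its components [17]. The sufficiency results of this paper therefore persist under this noise as $T\to\infty$.

## IV. Exploiting Differences Between States

Assumption (as5) constrains each graph separately. For $m\le2$ it excludes, for example, a parentless node that has a child. When the inputs are generic, it can be replaced by conditions on the $S$ graphs taken together.

**as7.** The entries of $X$, the diagonal entries of all $B^s$, and the edge weights have a joint density, and $K+2\le C\le N$.

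Now $r=C$, and $m$ is the number of known columns. For a nonempty set $P$ of states, define
$$\delta_i(P):=\max_{W\ni i}\Big\{|W|-\sum_{s\in P}|\Gamma_s(W)\setminus N_i^s|\Big\}.$$
This number lies between $1$ and $K+1$. Maximizing over all partitions $P_1,\dots,P_\ell$ of $\mathcal S$, put
$$\Delta_i:=\max\Big\{\sum_{p=1}^{\ell}\delta_i(P_p)-(\ell-1)C\Big\},\qquad \Delta:=\max_i\Delta_i\ \ge 1.\tag{8}$$
The index $\Delta$ depends only on the graphs and on $C$.

**Proposition 3.** *Under (as1)–(as3) and (as7), the following hold with probability one.*

*(a) If $m>\Delta$, the model is identifiable. If $\bar m<\Delta$, it is not, even when the graphs are given.*

*(b) Let $m\le1$ and $S\ge2$. Identifiability requires (as6) and*
$$\sum_{s\in\mathcal S}|\Gamma_s(W)\setminus N_j^s|\ge|W|\quad\text{whenever }|W|\ge2,\ j\in W.\tag{9}$$
*These two conditions are also sufficient if, for every $i$ and every partition of $\mathcal S$ into $\ell\ge2$ blocks,*
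$$\sum_{p=1}^\ell\delta_i(P_p)\le(\ell-1)C.\tag{10}$$
*In particular, for $C\ge2K+2$ the model is identifiable if and only if (as6) and (9) hold.*

The proof is given in Appendix B. The proposition yields guarantees that depend only on how often edges are switched off.

**Corollary 2.** *Under the assumptions of Proposition 3, with $S\ge2$, each of the following gives identifiability with probability one.*

1. *No edge is present in all states, $C\ge2K+1$, and $m\ge2$.*
2. *Every edge is absent from at least two states, and $C\ge2K+2$.*
3. *No edge is present in two states, $S\ge3$, and (3) holds.*

**Proof:** In the sums defining $\delta_i(P)$ and (9), each $k\in W\setminus\{i\}$ is counted once for every state in which it is not a parent of $i$. Hence $\delta_i(P)=1$ if no edge is common to all states in $P$. In cases 2 and 3, the left side of (9) is at least $2(|W|-1)\ge|W|$, and (as6) holds.

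In cases 1 and 2, a partition with $\ell\ge2$ contributes at most $\ell(K+1)-(\ell-1)C$ to (8). This is at most $1$ in case 1 and at most $0$ in case 2, so $\Delta=1$.

In case 3, a partition with $\ell\ge2$ and a block of size at least two contributes at most $1-(\ell-1)(C-K-1)\le0$. The partition into singletons contributes at most $S(K+1)-(S-1)C\le\bar m-1$.

In each case, apply Proposition 3(a) if $m\ge2$, and Proposition 3(b) otherwise. ∎

## V. Conclusion

The states of a switched SEM respond to the same exogenous inputs, and comparing their responses can take the place of measuring those inputs. Condition (3) gives the sharp rate of this exchange. At one end it lowers the Kruskal rank in [1] from $2K+1$ to $K+2$. At the other, it allows the inputs to be entirely unknown.

Two questions remain open. For general graphs, the boundary case $\bar m=\Delta$ is decided only where Propositions 1, 2 or 3(b) apply. Also, the results establish uniqueness and do not provide an efficient algorithm for finding the sparsest explanation.

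## Appendix A: Proof of Proposition 2

In both appendices, $U_i^s:=\langle Y^s_{N_i^s}\rangle$. This space contains $x_i$. When $r\ge K+2$, its generating rows are independent, by Lemma 2 with $c=0$.

Let node $i$ have $K$ parents in each state. If $C\le K+1$, put $V:=\langle x_i\rangle$. Otherwise put $V:=L_i\cap\bigcap_{s\ge2}U_i^s$. In the second case, the codimension of $V$ is at most $\bar m-1+(S-1)(C-K-1)$, which is at most $K$ because (3) fails.

In both cases $x_i\in V$ and $\dim V\ge C-K$. For $s\ge2$, there are linear maps $g^s$ on $V$ such that $g^s(x)Y^s=x$, $\operatorname{supp}g^s(x)\subseteq N_i^s$, and $g^s(x_i)=f_i^s$. Neither $V$ nor these maps depend on $A^1$.

It suffices to find a vector $g$, not proportional to $f_i^1$, with $\|g\|_0\le K+1$ and $x:=gY^1\in V$, for which the following numbers are nonzero:
$$g_i,\quad [g(F^1)^{-1}]_i,\quad [g^s(x)]_i,\quad [g^s(x)(F^s)^{-1}]_i\ \ (s\ge2),\quad c.\tag{11}$$
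Here $c$ is defined by $x^\circ=cx_i^\circ$ if $m\ge1$, and $c:=1$ if $m=0$. Indeed, replacing the $i$th rows of $X$, $F^1$ and $F^s$ by $x/c$, $g/c$ and $g^s(x)/c$ then gives an inequivalent explanation with no more edges. All numbers in (11) are nonzero for $g=f_i^1$.

Let $J$ be the parent set of $i$ in state 1. Suppose first that some nonzero $u$ supported on $J$ has $uY^1\in V$. Then $g=f_i^1+\epsilon u$ works for small $\epsilon\ne0$.

Otherwise $\dim V=C-K$, and the rows of $Y^1_J$ form a basis of $\mathbb R^C/V$. Regard row $i$ of $A^1$ as a variable $a$ supported on $J$. Let $\tilde A$ and $\tilde Y$ be the values of $A^1$ and $Y^1$ at $a=0$, and let $\phi$ be column $i$ of $(I-\tilde A)^{-1}$. The Sherman–Morrison formula gives
$$Y^1(a)=\tilde Y+\frac{\phi\,a\tilde Y}{1-a\phi}.$$
Thus $\langle Y^1_J\rangle\subseteq\langle\tilde Y_J\rangle$, so the rows of $\tilde Y_J$ also form a basis of $\mathbb R^C/V$.

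Since $r=C$, the space $V$ contains at most $C-K<N-K$ rows of $X$, and one of them is $x_i$. Hence $x_k\notin V$ for some $k\notin N_i^1$. Row $k$ of $\tilde Y$ equals $b^1_{kk}x_k$ when $\tilde A=0$, so it lies outside $V$ almost surely.

Let $u(a)$ be the unique vector supported on $J\cup\{k\}$ with $u_k=1$ and $u(a)Y^1(a)\in V$. It is rational in $a$ and defined at $a=0$. By the choice of $k$, some $p\in J$ has $u_p(0)\ne0$. Put
$$g(a):=\frac1{b_{ii}^1}\Big(e_i-a+\frac{a_p}{u_p(a)}\,u(a)\Big).$$
Then $g(a)Y^1(a)\in V$, and the support of $g(a)$ lies in $(N_i^1\setminus\{p\})\cup\{k\}$.

At $a=0$, the vector $g$ equals the corresponding $f_i^1$, so the numbers in (11) are nonzero. They are rational functions of $a$, so they are almost surely nonzero at the true weights. There $g_k\ne0$, so $g$ is not proportional to $f_i^1$. ∎

## Appendix B: Proof of Proposition 3

Three lemmas are needed. The last two assume (as3) and (as7), and they hold with probability one.

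**Lemma 3.** *For subspaces $U^s\subseteq\mathbb R^C$ indexed by a finite set $\mathcal I$, let*
$$\Lambda:=\Big\{(\lambda^s)_{s\in\mathcal I}:\ \lambda^s\perp U^s,\ \sum_s\lambda^s=0\Big\}.$$
*There is a partition $P_1,\dots,P_\ell$ of $\mathcal I$, called the canonical partition, with two properties.*

*(i) Scalars $c_s$ satisfy $\sum_sc_s\lambda^s=0$ for all $\lambda\in\Lambda$ if and only if they are constant on each block.*

*(ii) For this partition, and for every coarser one,*
$$\dim\bigcap_{s\in\mathcal I}U^s=\sum_p\dim\bigcap_{s\in P_p}U^s-(\ell-1)C.$$

**Proof:** The condition in (i) says that $(\lambda^s)\mapsto(c_s\lambda^s)$ maps $\Lambda$ into itself. The vectors $c$ with this property form a subalgebra of $\mathbb R^{\mathcal I}$ containing the constants. Such a subalgebra consists of the functions that are constant on the blocks of some partition, which proves (i).

Taking $c$ to be the indicator of a block shows that the spaces $\sum_{s\in P_p}(U^s)^\perp$ form a direct sum. Passing to orthogonal complements gives (ii). ∎

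Write $V_i(P):=\bigcap_{s\in P}U_i^s$, with $V_i(\emptyset):=\mathbb R^C$.

**Lemma 4.** *(a) $\dim V_i(\mathcal S)=\Delta_i$, and the canonical partition of $U_i^1,\dots,U_i^S$ attains the maximum defining $\Delta_i$.*

*(b) For every $P\subseteq\mathcal S$, $\ \dim(L_i\cap V_i(P))=\max\{1,\ \dim V_i(P)-\bar m+1\}$.*

**Proof:** (a) Put $\mathcal E^s:=\{h:\operatorname{supp}(hF^s)\subseteq N_i^s\}$. The map $h\mapsto hX$ is a bijection from $\mathcal E^s$ onto $U_i^s$.

Apply (5) to the disjoint union of the graphs in $P$, with $\mathcal H=\{(h,\dots,h)\}$ and with $Q$ the disjoint union of the $N_i^s$. Here $\dim\mathcal H(W)=|\bigcap_{s\in P}W_s|$, so the maximum is attained with all $W_s$ equal and containing $i$. Therefore
$$\dim\bigcap_{s\in P}\mathcal E^s=\delta_i(P).$$
It follows that $\dim V_i(P)\ge\delta_i(P)$. Counting codimensions then gives $\dim V_i(\mathcal S)\ge\Delta_i$.

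Now let $P$ be a canonical block, let $x\in V_i(P)$, and write $x=h^sX$ with $h^s\in\mathcal E^s$ for $s\in P$. Consider the linear map
$$\mathbb R^C\times\prod_{s\in P}\mathcal E^s\ \ni\ (v,(u^s))\longmapsto(u^sX-v)_{s\in P}.$$
Its kernel contains $(x,(h^s))$. By Lemma 3(i), its range is orthogonal to $(\lambda^s)_{s\in P}$ for every $\lambda\in\Lambda$.

The spaces $\mathcal E^s$ do not depend on $X$. Applying (4) to the entries of row $j$ of $X$ therefore gives $\sum_{s\in P}h_j^s\lambda^s=0$. By Lemma 3(i), $h_j^s$ is the same for all $s\in P$. As $j$ is arbitrary, the $h^s$ coincide, and so $\dim V_i(P)=\delta_i(P)$. Lemma 3(ii) completes (a).

(b) For $m\le1$, $L_i=\mathbb R^C$ and the claim is clear. Let $m\ge2$, and fix the $F^s$. Call $X$ *good* if the map $x\mapsto x^\circ$ has rank $\min\{m,\dim V_i(P)\}$ on $V_i(P)$.

Replacing $X$ by $XG$, with $G$ invertible, replaces $V_i(P)$ by $V_i(P)G$. So for every $X$, the matrix $XG$ is good for almost every $G$. By Fubini's theorem, there is an invertible $G$ such that $XG$ is good for almost every $X$. Hence almost every $X$ is good. The claim follows because $x_i\in V_i(P)$ and $x_i^\circ\ne0$. ∎

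Put $U_i^0:=L_i$, and let $\Lambda_i$ be the space $\Lambda$ of Lemma 3 for $U_i^0,U_i^1,\dots,U_i^S$. The next lemma uses these spaces to constrain competing explanations with arbitrary graphs.

**Lemma 5.** *Suppose that $\dim(L_i\cap V_i(\mathcal S))=1$ for every $i$. Take any explanation with no more edges than the true one, and put $\Xi^0:=I$ and $\Xi^s:=F^s(\hat F^s)^{-1}$. Then*
$$\sum_{s=0}^S\Xi^s_{ij}\,\lambda^s=0\qquad\text{for all }i,\ j\text{ and }\lambda\in\Lambda_i.$$

**Proof:** Let $\theta$ list the entries of $X$ and the nonzero entries of all $F^s$. Let $\psi$ be the rational map $\theta\mapsto(X^\circ,Y^1,\dots,Y^S)$. Define $\hat\theta$ and $\hat\psi$ in the same way for the explanation. Then $\psi(\theta)=\hat\psi(\hat\theta)$, and $\hat\theta$ has no more coordinates than $\theta$.

Almost surely, the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. In characteristic zero, a derivation extends to every finitely generated field extension [18, Ch. VIII, §5]. Thus each partial derivative of $\mathbb Q(\theta)$ extends to a derivation of $\mathbb Q(\theta,\hat\theta)$. Applying it to $\psi(\theta)=\hat\psi(\hat\theta)$ and using the chain rule yields
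$$\operatorname{range}d\psi_\theta\subseteq\operatorname{range}d\hat\psi_{\hat\theta}.\tag{12}$$

The differential of $\psi$ is given by
$$dY^s=(F^s)^{-1}(dX-dF^s\,Y^s).$$
In its kernel, row $dx_i$ lies in $V_i(\mathcal S)$ and has zero known part. It therefore lies in $L_i\cap V_i(\mathcal S)=\langle x_i\rangle$. It also determines each $df_i^s$. The kernel thus has dimension $N$ if $m=0$, and dimension $0$ otherwise.

The kernel of $d\hat\psi_{\hat\theta}$ has at least that dimension, since for $m=0$ it contains the $N$ row scalings. Hence $\operatorname{rank}d\hat\psi_{\hat\theta}\le\operatorname{rank}d\psi_\theta$, and (12) is an equality.

For $\lambda\in\Lambda_i$, consider the linear functional
$$\omega:=dx_i\,(\lambda^0)^\top+\sum_{s=1}^Sf_i^s\,dY^s\,(\lambda^s)^\top .$$
It depends only on $dX^\circ$ and the $dY^s$, because $\lambda^0\perp L_i$ vanishes on the unknown columns. It is zero on the range of $d\psi_\theta$, since there $f_i^s\,dY^s=dx_i-df_i^sY^s$ with $df_i^sY^s\in U_i^s$.

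Therefore $\omega$ is also zero on the range of $d\hat\psi_{\hat\theta}$. Perturbing only row $j$ of $\hat X$, in an arbitrary direction $v$, gives $dY^s=(\hat F^s)^{-1}e_j^\top v$. Then
$$0=\omega=v\Big(\sum_{s=0}^S\Xi_{ij}^s\lambda^s\Big)^\top,$$
as required. ∎

**Proof of Proposition 3(a):** Let $\bar m<\Delta$. By Lemma 4, some $L_i\cap V_i(\mathcal S)$ contains a vector $v\notin\langle x_i\rangle$. After subtracting a multiple of $x_i$, its known part is zero. Write $v=u^sY^s$ with $\operatorname{supp}u^s\subseteq N_i^s$. For small $\epsilon\ne0$, the rows $x_i+\epsilon v$ and $f_i^s+\epsilon u^s$ give an inequivalent explanation with the same graphs.

Now let $m>\Delta$. By Lemma 4, the hypothesis of Lemma 5 holds. Suppose that the canonical partition of $U_i^0,\dots,U_i^S$ has more than one block. Coarsen it to two blocks, $\{0\}\cup P$ and $P':=\mathcal S\setminus P\ne\emptyset$. Lemma 3(ii) gives
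$$\dim(L_i\cap V_i(P))+\dim V_i(P')=C+1.$$
Since $\dim V_i(P')\le K+1<C$, the first term exceeds $1$. By Lemma 4(b), it equals $\dim V_i(P)-m+1$. Hence
$$\Delta_i\ge\dim V_i(P)+\dim V_i(P')-C=m,$$
a contradiction. So there is a single block for every $i$. Lemmas 5 and 3(i) now give $\Xi^s=\Xi^0=I$, that is, $\hat F^s=F^s$. ∎

**Proof of Proposition 3(b):** *Sufficiency.* Condition (9) gives $\delta_i(\mathcal S)=1$. By (10), every other partition contributes at most $0$ to (8). By Lemma 4(a), $\dim V_i(\mathcal S)=1$, and the canonical partition of $U_i^1,\dots,U_i^S$ has one block.

Take an explanation with no more edges than the true one. Since $L_i=\mathbb R^C$, every $\lambda\in\Lambda_i$ has $\lambda^0=0$. Lemmas 5 and 3(i) thus give $\Xi^1=\dots=\Xi^S$. So $\hat F^s=HF^s$ for a single invertible $H$.

Choose a permutation $\pi$ with all $H_{i\pi(i)}\ne0$. Suppose that row $i$ of $H$, say $h$, has at least two nonzero entries. Apply (6) to the disjoint union of the graphs with $\mathcal H=\{(u,\dots,u)\}$, and let $W_*\supseteq\operatorname{supp}h$ be the intersection of the resulting sets $W_s$. By (9),
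$$\sum_s\|hF^s\|_0>\sum_s|\Gamma_s(W_*)|-|W_*|\ge\sum_s|N^s_{\pi(i)}|.$$
Thus (7) holds, and the argument following (7) proves identifiability under (as6). If $C\ge2K+2$, then (10) is automatic, since $\ell(K+1)\le(\ell-1)C$.

*Necessity of (as6).* Suppose that a directed cycle is common to all graphs. For each edge $i\to j$ of the cycle, move row $j$ of $X$ and of every $F^s$ to position $i$. The diagonals remain nonzero. After rescaling rows to match $X^\circ$ when $m=1$, this is an inequivalent explanation with the same number of edges.

*Necessity of (9).* Suppose that (9) fails for some $W$ and $j\in W$, and put $J:=W\setminus\{j\}$. There are at most $|J|$ positions $(s,k)$ with $k\in\Gamma_s(J)\setminus N_j^s$. Hence some nonzero $h$ supported on $J$ makes the vectors $u^s:=hF^s$ vanish at all these positions except at most one. Choose $h$ over the field generated by the rows $f_l^s$, $l\in J$.

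Since $S\ge2$, some state $s$ has $\operatorname{supp}u^s\subseteq N_j^s$. The vector $u^s$ is nonzero. It is not a multiple of $e_j$, because $h_j=0$ while $[(F^s)^{-1}]_{jj}\ne0$ almost surely. So $u_p^s\ne0$ for some parent $p$ of $j$ in state $s$.

With $\tau:=-f_{jp}^s/u_p^s\ne0$, replace $x_j$ by $x_j+\tau hX$, and replace $f_j^{s'}$ by $f_j^{s'}+\tau u^{s'}$ in every state $s'$. This removes one edge and adds at most one. It preserves invertibility because $h_j=0$.

The number $\tau$ is transcendental over the field generated by the coordinates of $\theta$ other than $f^s_{jp}$. The diagonal entries therefore stay nonzero, as does the known entry of the new $x_j$ when $m=1$. After rescaling row $j$ if necessary, this is an inequivalent explanation with no more edges. ∎
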